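# With weight decay, connected support suffices at every scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Which training tasks are enough for compositional generalization when the model may be arbitrarily large? For hyperteacher task families, experiments show that larger models generalize better, whereas the existing identification theorem requires a student of exactly the teacher's size. We answer the question for ReLU hypernetwork students that fit the training tasks with the smallest sum of squared weights. For a random hyperteacher of polynomially large input dimension, such students solve every unseen composition exactly, at every width and for every readout, if and only if the training tasks span the module space and have connected support. One task per module is therefore enough. Random training tasks need only a logarithmic factor more, and they work at a much smaller input dimension. Finally, we prove that a student which must learn its own task embeddings, of arbitrarily large dimension, is forced to represent the task constituents linearly.

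## 1 Introduction

Redhardt, Akram and Schug [1] train neural networks on tasks that combine $K$ out of $M$ modules. They observe that increasing model size helps on unseen combinations, that success depends on the support of the training distribution, and that successful models represent the task constituents linearly. They suggest that a preference for simple solutions is responsible. In support, they construct a generalizing network that is much smaller than one that memorizes every task.

This construction compares only two solutions. A learner that prefers simplicity chooses among all networks that fit the training tasks, including those that splice together parts of different teacher neurons. The closest theoretical result, by Schug et al. [2], controls these competitors by giving the student exactly the teacher's width and number of modules, and by requiring a continuous task distribution. Its conclusion fails for wider students. We therefore ask:

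> **On which training supports does the simplest fitting network generalize, no matter how large it is allowed to be?**

We measure simplicity by the weight decay penalty and study the student architecture of [2]. Our **main contributions** are the following.

- We characterize these supports for random hyperteachers of large input dimension. They are exactly the spanning and connected ones, so $M$ discrete tasks suffice at every width.
- We show that $\mathcal O(M\log M)$ random tasks suffice once the input dimension is of order $K^2\log(HM)$, where $H$ is the teacher's width. By contrast, a connected chain of tasks can fail until the input dimension is of order $M$.
- We prove that weight decay forces learned task embeddings to be linear in the task constituents, at every width and embedding dimension.

## 2 Hyperteachers and minimum-norm students

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $M\ge2$, $\delta\in(0,1)$, and $u_1,\dots,u_M$ is the standard basis of $\mathbb R^M$.

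### 2.1 Random hyperteachers

Written neuron by neuron, the hyperteacher of [1, Eq. 1] is

$$
f_z(x)=\sum_{h=1}^H\omega_h\,\mathrm{ReLU}(\langle W_hz,x\rangle),\qquad x\sim\mathcal U[-1,1]^I .
$$

Here $z$ is the vector of task constituents and $\omega_h\in\mathbb R^O\setminus\{0\}$ is a readout. Column $m$ of $W_h\in\mathbb R^{I\times M}$ holds the weights that module $m$ contributes to neuron $h$.

**Definition 2.1 (Random hyperteacher).** A hyperteacher is *random* if the entries of the matrices $\sqrt I\,W_h$ are independent draws from a fixed sub-Gaussian law with a density, mean zero and variance one. The readouts are arbitrary.

Up to a scale that can be moved into the readouts, this includes the truncated normal weights of [1]. Constants denoted $C$ depend only on this law.

### 2.2 Training support

We collect the nonzero training constituents $z_1,\dots,z_n\in[0,1]^M$ as the columns of a matrix $Z$.

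**Definition 2.2 (Spanning and connected support).** The support $Z$ is *spanning* if it has rank $M$. It is *connected* if the graph that joins two tasks whenever they share a module, that is, whenever $\langle z_s,z_t\rangle>0$, is connected.

Spanning is the counterpart of compositional support [1–3] for a finite set of tasks. For spanning $Z$ we set

$$
\kappa=\max\Big\{n,\ \frac1{\sigma_{\min}(Z)},\ \max_{s,t:\,\langle z_s,z_t\rangle>0}\frac1{\langle z_s,z_t\rangle}\Big\},
$$

where $\sigma_{\min}(Z)$ is the $M$-th singular value.

### 2.3 Students

A student of width $N$ receives a task embedding $e\in\mathbb R^D$ and computes

$$
g(x,e)=\sum_{j=1}^N v_j\,\mathrm{ReLU}(\langle U_je,x\rangle),\qquad U_j\in\mathbb R^{I\times D}.
$$

This is a linear hypernetwork, or equivalently a perceptron with one hidden layer and input $x\otimes e$. It *fits* the training tasks if $g(\cdot,e_t)=f_{z_t}$ for all $t$. As in [1, 2], data within a task is unlimited.

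**Definition 2.3 (Minimum-norm student).** A *minimum-norm student* minimizes a penalty $R$ among the students of its size that fit the training tasks.

- With *given constituents*, $e_t=z_t$ and $R=\frac12\sum_j(\|v_j\|^2+\|U_j\|^2)$.
- With *learned embeddings*, the matrix $E=(e_1,\dots,e_n)$ is trainable and $\frac12\|E\|^2$ is added to $R$.

Minimizers exist whenever $N\ge H$ and $D\ge M$. A student with given constituents *generalizes exactly* if $g(x,z)=f_z(x)$ for all $x$ and all $z\in\mathbb R^M$.

Fitting alone guarantees very little. Fix a binary $K$-hot task $z^*$, and let $a=\langle\mathbf 1,z\rangle$ and $b=(K-1)a-K\langle z^*,z\rangle$. The function

$$
\mathrm{ReLU}(ax_1)+\mathrm{ReLU}(bx_1)-\mathrm{ReLU}((a+b)x_1)
$$

vanishes on every binary $K$-hot task except $z^*$. A student with three spare neurons can thus fit all the others and still fail on $z^*$.

## 3 With weight decay, connected support suffices at every scale

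In this section the constituents are given. We write $\rho^*=\sum_h\|\omega_h\|\|W_h\|$ for the teacher's penalty after its two layers are balanced. All proofs are in Appendix A.

### 3.1 One task per module leads to compositional generalization

**Theorem 3.1.** *Let $Z$ be spanning and connected, and let the hyperteacher be random with $I\ge\kappa^C\log(2H/\delta)$. With probability at least $1-\delta$, the following holds for all readouts and all widths $N\ge H$. Every minimum-norm student has $R=\rho^*$ and generalizes exactly.*

For example, the $M$ tasks $u_1,\ u_1+u_2,\ \dots,\ u_1+u_M$ have $\kappa=M$. All modules but one appear only once, and no task contains more than two modules. The student nevertheless solves compositions of any number of modules.

When $n=M$, the data alone cannot tell the student which neurons of different tasks belong together. Every way of matching them gives a student of width $H$ that fits perfectly, so the correct matching is selected entirely by weight decay.

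To see how, suppose that all teacher columns are orthonormal. If a student neuron $U$ imitates teacher neuron $h$ on task $t$, then $z_t$ is an eigenvector of $W_h^\top U$ with a nonzero eigenvalue. If it imitates another teacher neuron, the eigenvalue is zero. By Schur's inequality [4], a matrix with given eigenvalues has the least Frobenius norm only if its eigenspaces are orthogonal. Tasks that share a module are not orthogonal. A student neuron therefore pays whenever it changes roles between two such tasks, and connectivity leaves it a single role.

The conclusion is stable, uniformly in the width.

**Corollary 3.2.** *Fix a teacher in the event of Theorem 3.1. For every $\zeta>0$ there is an $\eta>0$, independent of $N$, with the following property. Every student with mean squared training error at most $\eta$ and $R\le\rho^*+\eta$ satisfies $\|g(x,z)-f_z(x)\|\le\zeta$ on $[-1,1]^I\times[0,1]^M$.*

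In particular, this covers all global minimizers of the penalized training loss when the weight decay coefficient is small enough.

### 3.2 Random supports need only a small input dimension

**Theorem 3.3.** *Let $2\le K\le M/100$, and let the training tasks include $CM\log(M/\delta)$ independent uniform binary $K$-hot vectors. If $I\ge CK^2\log(HM/\delta)$, then the conclusion of Theorem 3.1 holds with probability at least $1-\delta$ over the tasks and the teacher.*

The number of tasks does not depend on $K$, $H$ or $N$, although the family contains $\binom MK$ combinations. The teacher may have exponentially more modules and neurons than inputs.

### 3.3 Neither support condition can be dropped

**Theorem 3.4.** *Let $I\ge C\log(HM/\delta)$ and $N\ge H+1$. Suppose that*

1. *$Z$ is not spanning, or*
2. *$Z$ is not connected and two readouts are positive multiples of each other.*

*With probability at least $1-\delta$, every minimum-norm student fails on some binary task with at most two modules.*

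The readout condition always holds when $O=1$ and $H\ge3$. Together, Theorems 3.1 and 3.4 answer our question. **For $H\ge2$ and large input dimension, a finite support guarantees exact generalization for all readouts and widths if and only if it is spanning and connected.**

Connectivity is needed only to distinguish neurons that the readout does not already distinguish.

**Proposition 3.5.** *If $I\ge H$, then Theorem 3.1 holds without connectivity for all readouts whose directions $\omega_h/\|\omega_h\|$ are pairwise at least $1/\kappa$ apart.*

At moderate input dimension, it also matters how well the support is connected. Consider the chain $z_1=u_1$ and $z_t=u_t+\frac12u_{t-1}$ for $2\le t\le M$. It is spanning and connected, has condition number at most three, and has $\kappa=M$.

**Proposition 3.6.** *Take a Gaussian hyperteacher with $H=2$, $O=1$ and $\omega_1=\omega_2=1$. Let $M\to\infty$ with $I/\log M\to\infty$ and $I/M\to0$. With probability tending to one, every minimum-norm student of width at least three for the chain fails on some binary task with at most two modules.*

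Hence a polynomial factor in $\kappa$ is unavoidable in Theorem 3.1. Changing roles halfway along the chain has a bounded cost, but it can exploit random differences of order $\sqrt{M/I}$ between the two teacher neurons. This comparison follows the domain-wall argument of Imry and Ma [5].

## 4 Weight decay makes the task constituents linearly decodable

We now withhold the constituents. The student sees only a one-hot task identifier, and its first layer maps this identifier to the hidden activation $e_t$. As in [2], it addresses a new task by fitting a new embedding to demonstrations while its other weights stay fixed.

**Theorem 4.1 (Linear decodability).** *Let $Z$ be spanning and connected, and let the hyperteacher be random with*

$$
I\ge\max\{\kappa^C\log(2H/\delta),\ H+M\}.
$$

*With probability at least $1-\delta$, the following holds for all readouts, all $N\ge H$ and all $D\ge M$. For every minimum-norm student with learned embeddings, there is an injective matrix $L\in\mathbb R^{D\times M}$, with pseudoinverse $L^+$, such that*

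1. *$e_t=Lz_t$ for every training task;*
2. *for all $z\in\mathbb R^M$ and $e\in\mathbb R^D$, we have $g(\cdot,e)=f_z$ if and only if $L^+e=z$.*

The student can therefore solve every unseen task, and one linear decoder recovers the constituents from every embedding that does so. This remains true when the student has room to give each training task its own embedding dimension and its own neurons.

The proof also determines the geometry of the representation. Up to scale, $L^\top L$ tends to $(ZZ^\top)^{-1/2}$ as $I\to\infty$, so the embeddings lie halfway between the raw constituents and their whitened version.

## 5 Related work

The closest result is that of Schug et al. [2]. They introduce connected support and prove identification up to a linear map when $N=H$ and $D=M$, under a smoothness condition on the task distribution. Theorem 4.1 removes both size restrictions and applies to every finite spanning and connected support, including binary tasks. In exchange, it uses weight decay and a random teacher of large input dimension, whereas [2] covers nondegenerate teachers with $I\ge M$.

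Wiedemer et al. [3] study support conditions for a known composition rule, and Lippl and Stachenfeld [6] analyze minimum-norm kernel models. The decoder in [1, Theorem 4.1] is an unrestricted function, and linear decodability is an empirical finding there. Uselis, Dittadi and Oh [7] derive linear structure from requirements on linear readouts of an embedding. In our setting the embedding feeds a nonlinear network, and generalization is a conclusion rather than an assumption.

We use the standard reduction of weight decay to a sum of neuron norms [8] and the method of dual certificates [9]. Akiyama and Suzuki [10] and Zhou and Ge [11] apply certificates to recover a single ReLU teacher from rotation-invariant inputs. Here the inputs $x\otimes z_t$ lie on finitely many subspaces, and the difficulty is to match neurons across them. For $n=M$, Lemma A.3 contains Fiedler's inequality for the Hadamard product of a positive definite matrix and its inverse [12]. The matrix square root in Section 4 is familiar from linear multi-task feature learning [13].

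## 6 Discussion

For random hyperteachers, weight decay can replace the assumption that the student has the right size. Connected support then guarantees generalization at every scale, because overlapping tasks make it expensive for a neuron to change roles. The same penalty produces linear task representations.

**Limitations.** Our students combine the input and the task multiplicatively. We do not prove these results for the perceptrons on concatenated inputs used in [1]. We treat one hidden layer without biases, and our constants are not intended to cover the input dimension $I=16$ used there.

The results concern global minimizers with unlimited data per task, and we do not show that gradient descent finds them. In the experiments of [2], identification from discrete tasks degraded under strong overparameterization even with weight decay. Our theorems do not determine the cause of that behavior.

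## References

1. F. Redhardt, Y. Akram, S. Schug. Scaling can lead to compositional generalization. NeurIPS, 2025. arXiv:2507.07207.
2. S. Schug, S. Kobayashi, Y. Akram, et al. Discovering modular solutions that generalize compositionally. ICLR, 2024. arXiv:2312.15001.
3. T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. NeurIPS, 2023.
4. R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed., Chapter 2. Cambridge, 2013.
5. Y. Imry, S. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.
6. S. Lippl, K. Stachenfeld. When does compositional structure yield compositional generalization? A kernel theory. arXiv:2405.16391.
7. A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264.
8. B. Neyshabur, R. Tomioka, N. Srebro. In search of the real inductive bias. ICLR Workshop, 2015.
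9. Y. de Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.
10. S. Akiyama, T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.
11. M. Zhou, R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766.
12. M. Fiedler. Über eine Ungleichung für positiv definite Matrizen. *Math. Nachr.* 23, 1961.
13. A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning* 73, 2008.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
15. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Section 3.5. Cambridge, 2014.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

# Appendix

## A Proofs

### A.1 A lower bound on the norm of a student

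Define the *cost* of a student as $\rho=\sum_j\|v_j\|\|U_j\|$. Rescaling the two layers shows that a minimum-norm student with given constituents minimizes $\rho$ and has $R=\rho$. With learned embeddings it minimizes $\rho\|E\|$, because

$$
\min_{a>0}\big(\rho/a+a^2\|E\|^2/2\big)=\tfrac32(\rho\|E\|)^{2/3}.
$$

We discard neurons with $v_j=0$ or $U_j=0$.

Put $w_{ht}=W_hz_t$. Almost surely, for each $t$ these vectors are nonzero and pairwise nonparallel. A matrix $U$ *matches* task $t$ if

$$
Ue_t=\xi_t\lambda_t\,w_{h_tt}
$$

for some label $h_t$, sign $\xi_t\in\{\pm1\}$ and scale $\lambda_t>0$, which are then unique. Let $T$ be the set of matched tasks, and put $\lambda_t=0$ outside $T$. We call $U$ *pure* if it matches all tasks with the same label and sign. For a student neuron $U_j$ we add the index $j$ to these quantities.

**Lemma A.1.** *A student that fits the training tasks satisfies, for all $h$ and $t$,*

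$$
\sum_{j:\ t\in T_j,\ h_{jt}=h}\lambda_{jt}v_j=\omega_h. \tag{1}
$$

*Suppose also that $w_{1t},\dots,w_{Ht}$ are linearly independent, that every neuron matches $t$, and that each $v_j$ is a positive multiple of $\omega_{h_{jt}}$. Then $\xi_{jt}=1$ for all $j$.*

*Proof.* Taking even parts in $x$ gives

$$
\sum_jv_j|\langle U_je_t,x\rangle|=\sum_h\omega_h|\langle w_{ht},x\rangle|.
$$

Choose a point of $w_{ht}^\perp$ that lies on none of the other hyperplanes occurring in this identity. Comparing the jumps of the derivative at that point gives (1).

Taking odd parts gives $\sum_jv_j(U_je_t)^\top=\sum_h\omega_hw_{ht}^\top$. Under the additional assumptions, linear independence shows that (1) also holds with $\xi_{jt}\lambda_{jt}$ in place of $\lambda_{jt}$. Subtracting the two identities forces all signs to be positive. ∎

**Lemma A.2 (Certificate).** *Fix the embeddings. Let $b_{ht}\in\mathbb R^I$ be vectors such that $a_{ht}=\langle b_{ht},w_{ht}\rangle>0$ and each $F_h=\sum_tb_{ht}e_t^\top$ has norm one. Define*

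$$
c(U)=\sum_{t\in T}\lambda_ta_{h_tt},
$$

*and suppose that every nonzero $U$ with $c(U)\ge\|U\|$ is pure. Then every student satisfying (1) has*

$$
\rho\ge\sum_h\|\omega_h\|\sum_ta_{ht}.
$$

*In the case of equality, each $U_j$ is pure with some label $h$, $U_j$ is a multiple of $F_h$, and $v_j$ is a positive multiple of $\omega_h$.*

*Proof.* A pure $U$ with label $h$ and sign $\xi$ has $c(U)=\xi\langle F_h,U\rangle\le\|U\|$. Hence $c(U)\le\|U\|$ for all $U$, and a nonzero $U$ attains equality only if it is pure and a multiple of the corresponding $F_h$. By (1) and the triangle inequality,

$$
\sum_{h,t}a_{ht}\|\omega_h\|\le\sum_j\|v_j\|\,c(U_j)\le\rho .
$$

Equality in both steps gives the last assertion. ∎

For spanning $Z$, define

$$
\tilde z_t=(ZZ^\top)^{-1}z_t,\qquad r_t=(ZZ^\top)^{-1/2}z_t,\qquad \ell_t=\|r_t\|^2=\langle\tilde z_t,z_t\rangle.
$$

Then $\sum_t\tilde z_tz_t^\top=\sum_tr_tr_t^\top=\mathrm{Id}$ and $\sum_t\ell_t=M$. With given constituents we always choose

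$$
b_{ht}=W_h\tilde z_t/\|W_h\|. \tag{2}
$$

This gives $F_h=W_h/\|W_h\|$ and $\sum_ta_{ht}=\|W_h\|$, so the bound of Lemma A.2 is $\rho^*$, which the teacher attains.

Whenever the lemma applies with (2), each $U_j$ of a minimizer is thus a multiple of some $W_h$. By (1) and $\mathrm{ReLU}(-a)=\mathrm{ReLU}(a)-a$, the difference $g(x,z)-f_z(x)$ is then linear in $z$. It vanishes on a spanning set and hence everywhere. **To prove Theorems 3.1 and 3.3, it therefore suffices to verify the hypotheses of Lemma A.2 for (2).**

### A.2 Nearly orthogonal modules

For fixed $y,y'\in\mathbb R^M$ and $0<\eta\le1$, Bernstein's inequality for sub-exponential variables [14, Section 2.8] gives

$$
\mathbb P\Big(\big|\langle W_hy,W_{h'}y'\rangle-\mathbf 1_{h=h'}\langle y,y'\rangle\big|>\eta\|y\|\|y'\|\Big)\le2e^{-\eta^2I/C}. \tag{3}
$$

Apply (3) to all pairs of columns, with $\eta=\varepsilon/(nM)$ and $\varepsilon=\kappa^{-C'}$. The exponent $C'$ can be made as large as needed by increasing $C$ in the assumption $I\ge\kappa^C\log(2H/\delta)$. With probability at least $1-\delta$, every concatenation $\mathbf W$ of at most $n$ distinct matrices $W_h$ then satisfies

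$$
\|\mathbf W^\top\mathbf W-\mathrm{Id}\|_{\rm op}\le\varepsilon. \tag{4}
$$

We work on this event in Sections A.3 and A.6. There, $\mathcal O^*(a)$ denotes a quantity of size at most $\kappa^{C_0}a$, for an absolute constant $C_0$ that does not depend on $C'$.

The definition of $\kappa$ gives $2\le M\le n\le\kappa$ and $\kappa^{-1}\le\|z_t\|^2\le\kappa$. The singular values of $Z$ lie in $[\kappa^{-1},\kappa]$, and so $\ell_t\ge\kappa^{-3}$.

Given a matrix $U$ that matches at least one task, let $\mathbf W$ concatenate the $W_h$ whose labels it uses. Put $A=\mathbf W^+U$, with one block $A_h\in\mathbb R^{M\times D}$ per label. By (4),

$$
\|A\|\le(1+\varepsilon)\|U\|,\qquad A_he_t=\mathbf 1_{h_t=h}\,\xi_t\lambda_tz_t\quad(t\in T). \tag{5}
$$

### A.3 Proofs of Theorem 3.1, Corollary 3.2 and Proposition 3.5

We begin with a quantitative form of Schur's inequality.

**Lemma A.3.** *Let $B\in\mathbb R^{M\times M}$ satisfy $Bz_t=\mu_tz_t$ for $t\in T$. If $p,q\in T$ and $\phi$ is the angle between $z_p$ and $z_q$, then*

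$$
\|B\|^2\ge\sum_{t\in T}\ell_t\mu_t^2+(\mu_p-\mu_q)^2\cos^2\phi .
$$

*Proof.* For each value $\mu$, the matrix $\sum_{t\in T:\,\mu_t=\mu}r_tr_t^\top$ is at most $\mathrm{Id}$, and its rank is at most the multiplicity of $\mu$ as an eigenvalue of $B$. Its trace $\sum_{t\in T:\,\mu_t=\mu}\ell_t$ is therefore at most that multiplicity. In any unitary triangularization of $B$, the diagonal thus contributes at least $\sum_{t\in T}\ell_t\mu_t^2$ to $\|B\|^2$.

If $\mu_p\ne\mu_q$, choose a triangularization whose first two basis vectors come from orthonormalizing $z_p,z_q$. Its $(1,2)$ entry is $(\mu_q-\mu_p)\cot\phi$, and $|\cot\phi|\ge|\cos\phi|$. ∎

*Proof of Theorem 3.1.* By (2) and (4),

$$
a_{ht}=(1+\mathcal O^*(\varepsilon))\,\ell_t/\sqrt M>0 .
$$

Suppose that $c(U)\ge\|U\|>0$, and normalize $\|U\|^2=M$. Then $\sum_t\ell_t\lambda_t\ge M-\mathcal O^*(\varepsilon)$.

Applying Lemma A.3 to each block in (5) shows that $X=\|A\|^2-\sum_t\ell_t\lambda_t^2$ is nonnegative. Moreover,

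$$
X+\sum_t\ell_t(\lambda_t-1)^2=\|A\|^2-2\sum_t\ell_t\lambda_t+M\le\mathcal O^*(\varepsilon). \tag{6}
$$

For large $C'$ this forces $\lambda_t\ge\frac12$ for all $t$, so every task is matched.

Suppose that two tasks share a module but have different labels or signs. Their eigenvalues in one of the blocks $A_h$ then differ by at least $\frac12$, and the cosine of their angle is at least $\kappa^{-2}$. Lemma A.3 gives $X\ge\kappa^{-4}/4$, contradicting (6).

Labels and signs are therefore constant on connected components. Since $Z$ is connected, $U$ is pure and Lemma A.2 applies. ∎

*Proof of Corollary 3.2.* Write a student as

$$
g(x,z)=\int v\,\mathrm{ReLU}(\langle Uz,x\rangle)\,d\nu(v,U),
$$

where $\nu$ is a positive measure of mass $\rho\le R$ on the compact set $\|v\|=\|U\|=1$. Suppose there were counterexamples with $\eta\to0$. A subsequence of their measures converges weakly to a measure of mass at most $\rho^*$. The functions are uniformly Lipschitz on $[-1,1]^I\times[0,1]^M$, so they converge uniformly there. The limit fits the training tasks.

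An even finite signed measure $\nu'$ on a sphere is determined by the function $x\mapsto\int|\langle y,x\rangle|\,d\nu'(y)$ [15]. Apply this to the even part of each output coordinate on task $t$, and compare the atoms at $\pm w_{ht}/\|w_{ht}\|$. This gives (1) for the limit, with an integral in place of the sum. Lemma A.2 and the argument after (2) apply unchanged to integrals. The limit therefore generalizes exactly, a contradiction. ∎

*Proof of Proposition 3.5.* Put $\hat\omega_h=\omega_h/\|\omega_h\|$ and $m_t=\lambda_ta_{h_tt}$, and define

$$
\hat c(U)=\Big\|\sum_{t\in T}m_t\hat\omega_{h_t}\Big\|\le c(U).
$$

Pairing (1) with $a_{ht}\hat\omega_h$ and summing gives $\rho^*\le\sum_j\|v_j\|\hat c(U_j)$.

Suppose that $\hat c(U)\ge\|U\|=\sqrt M$. The proof of Theorem 3.1 shows that all $\lambda_t\ge\frac12$ and that signs are constant on components. Since $\sum_t\ell_t\lambda_t\le\sqrt M\|A\|$, we also have $c(U)\le\sqrt M+\mathcal O^*(\varepsilon)$. Hence

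$$
\tfrac12\sum_{s,t}m_sm_t\|\hat\omega_{h_s}-\hat\omega_{h_t}\|^2=c(U)^2-\hat c(U)^2\le\mathcal O^*(\varepsilon).
$$

As the readout directions are separated, only one label $h$ occurs.

Different components use disjoint modules, so $S=\sum_t\xi_t\tilde z_tz_t^\top$ is a diagonal sign matrix. Consequently,

$$
\hat c(U)=\langle W_hS,U\rangle/\|W_h\|\le\|U\|.
$$

Thus $\hat c(U)\le\|U\|$ for all $U$, and $\rho\ge\rho^*$. Equality forces each neuron to consist of a positive multiple of some $\omega_h$ and a positive multiple of $W_hS$, where $S$ may depend on the neuron. For $I\ge H$, the vectors $w_{1t},\dots,w_{Ht}$ are almost surely independent. Lemma A.1 then gives $S=\mathrm{Id}$ for every neuron, and (1) gives exact generalization. ∎

### A.4 Proof of Theorem 3.3

Adding tasks preserves the conclusion, since the teacher continues to fit at cost $\rho^*$. We may therefore use exactly $n=\lceil CM\log(M/\delta)\rceil$ random tasks.

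We use the matrix Chernoff bound [16]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $r$, and let $0<\eta\le1$. If $\mathbb EY\preceq\mu\,\mathrm{Id}$, then $Y\preceq(1+\eta)\mu\,\mathrm{Id}$ except with probability $de^{-\eta^2\mu/(3r)}$. If $\mathbb EY\succeq\mu\,\mathrm{Id}$, then $Y\succeq(1-\eta)\mu\,\mathrm{Id}$ except with the same probability.

**Step 1: The tasks cover the modules evenly.** Put $p=K/M\le0.01$ and $q=\frac{K(K-1)}{M(M-1)}\le p^2$. Then

$$
\Sigma=\mathbb E\,zz^\top=(p-q)\mathrm{Id}+q\mathbf 1\mathbf 1^\top\succeq0.99\,p\,\mathrm{Id}.
$$

By symmetry, $z^\top\Sigma^{-1}z=M$ for every $K$-hot $z$. The Chernoff bound therefore gives $0.99\,n\Sigma\preceq ZZ^\top\preceq1.01\,n\Sigma$ with probability at least $1-\delta/3$. It follows that

$$
ZZ^\top\succeq0.98\,np\,\mathrm{Id},\qquad \ell_t\ge\frac M{1.01\,n},\qquad \|\tilde z_t\|^2\le\frac{1.04\,M}{n^2p},\qquad \sum_s\langle z_s,z_t\rangle\le1.01\,Knp. \tag{7}
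$$

**Step 2: A spectral gap.** We first show that every symmetric matrix $F$ satisfies

$$
\operatorname{Var}(z^\top Fz)\le(p+10Kp^2)\|F\|^2\le0.6\,Kp\,\|F\|^2. \tag{8}
$$

The diagonal part of the quadratic form has variance at most $p\|F_{\rm diag}\|^2$, because $\operatorname{Cov}(z)\preceq p\,\mathrm{Id}$.

For the remaining part, consider the covariance matrix of the products $z_mz_{m'}$ with $m<m'$. Its rows sum to zero, since the sum of these products is constant. Disjoint pairs have nonpositive covariance. The positive entries of a row thus sum to at most $p^2+2Mp^3$, and the operator norm is at most $2p^2(1+2K)\le5Kp^2$. The off-diagonal part therefore has variance at most $10Kp^2\|F_{\rm off}\|^2$. Adding the standard deviations and applying Cauchy–Schwarz proves (8).

Regard $z_tz_t^\top-\Sigma$ as a vector of dimension $M^2$. Its squared norm is at most $4K^2$, and by (8) its covariance is at most $0.6Kp\,\mathrm{Id}$. The Chernoff bound shows that, with probability at least $1-\delta/3$,

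$$
\Big\|\sum_ty_tz_tz_t^\top\Big\|^2\le0.61\,nKp\,\|y\|^2\qquad\text{whenever }\sum_ty_t=0. \tag{9}
$$

Define $\Phi(y)=\sum_ty_t\tilde z_tz_t^\top$ and the probability weights $\pi_t=\ell_t/M$. Then $\operatorname{tr}\Phi(y)=M\,\mathbb E_\pi y$. Since $\Phi(\mathbf 1)=\mathrm{Id}$, the traceless part of $\Phi(y)$ is unchanged when a constant is added to $y$. By (7) and (9), its squared norm is at most

$$
0.64\,\frac Mn\min_a\|y-a\mathbf 1\|^2\le\tfrac34M\operatorname{Var}_\pi y.
$$

Consequently,

$$
\|\Phi(y)\|^2\le M\Big(\tfrac14(\mathbb E_\pi y)^2+\tfrac34\mathbb E_\pi y^2\Big). \tag{10}
$$

**Step 3: Only pure neurons attain the bound.** Put $\bar W_h=\sqrt M\,W_h/\|W_h\|$ and $\eta=1/(25K)$. Condition on the tasks and apply (3), with a small constant multiple of $\eta$, to pairs among the vectors $u_m$, $z_t$ and $\tilde z_t$. With probability at least $1-\delta/3$, all the errors

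$$
\Delta^{hh'}_{st}=\langle\bar W_h\tilde z_s,\bar W_{h'}\tilde z_t\rangle-\mathbf 1_{h=h'}\langle\tilde z_s,\tilde z_t\rangle
$$

satisfy $|\Delta^{hh'}_{st}|\le\eta\|\tilde z_s\|\|\tilde z_t\|$, and also

$$
\langle\bar W_h\tilde z_t,\bar W_hz_t\rangle\ge\ell_t-\eta\|\tilde z_t\|\|z_t\|>0.
$$

In particular, $a_{ht}>0$.

Let $U\neq0$ be impure. If it matches no task, then $c(U)=0$. Otherwise,

$$
c(U)=\frac{\langle V,U\rangle}{\sqrt M},\qquad V=\sum_{t\in T}\xi_t\bar W_{h_t}\tilde z_tz_t^\top,
$$

and it suffices to prove $\|V\|^2<M$.

Partition $T$ by label and sign. Let $J$ be a class of largest $\pi$-mass, and write its mass as $1-\beta$. Impurity gives $\beta>0$. Let $y^h_t=\xi_t$ if $t$ is matched with label $h$, and $y^h_t=0$ otherwise. Then

$$
|\mathbb E_\pi y^h|\le1-\beta,\qquad \sum_h|\mathbb E_\pi y^h|\le1,\qquad \sum_h\mathbb E_\pi(y^h)^2\le1.
$$

By (10), $\sum_h\|\Phi(y^h)\|^2\le M(1-\beta/4)$. Furthermore,

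$$
\|V\|^2-\sum_h\|\Phi(y^h)\|^2=\sum_{s,t\in T}\xi_s\xi_t\,\Delta_{st}^{h_sh_t}\langle z_s,z_t\rangle .
$$

If all tasks had the label and sign of $J$, this sum would be zero, because $\|\bar W_h\|^2=M$. Subtracting that zero sum cancels every term with $s,t\in J$. By (7), the remaining terms total at most

$$
4\,(n-|J|)\cdot\eta\,\frac{1.04\,M}{n^2p}\cdot1.01\,Knp\le5\eta KM\beta=M\beta/5 .
$$

Hence $\|V\|^2\le M(1-\beta/20)<M$, and Lemma A.2 applies. ∎

### A.5 Proofs of Theorem 3.4 and Proposition 3.6

Let $I\ge C\log(HM/\delta)$. With probability at least $1-\delta$, every student that is correct on all binary tasks with at most two modules has cost at least $\rho^*$. For $M\ge200$, this follows from Theorem 3.3 with $K=2$. For smaller $M$, it follows from Theorem 3.1 and the example after it. In each case below, it thus suffices to fit the training tasks at a cost below $\rho^*$.

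*Proof of Theorem 3.4.* If $Z$ is not spanning, replace $W_h$ by $W_hP$, where $P$ projects orthogonally onto the span of the tasks. This preserves the fit and almost surely lowers the cost.

Now let $Z$ be spanning and disconnected. The modules split into two nonempty groups such that each task uses only one group. Rescale the two neurons with aligned readouts so that they have the same unit readout. Write their weight matrices in blocks as $(X_1,Y_1)$ and $(X_2,Y_2)$, with block norms $(p_1,q_1)$ and $(p_2,q_2)$.

Almost surely the ratios differ, say $p_1/q_1>p_2/q_2$. Put

$$
k=\frac{p_1+p_2}{q_1+q_2},\qquad\alpha=\frac{kq_1}{p_1}\in(0,1),\qquad\beta=\frac{p_2}{kq_2}\in(0,1).
$$

Replace the two neurons by three with the same readout and with weights

$$
(\alpha X_1,\ Y_1),\qquad(X_2,\ \beta Y_2),\qquad\big((1-\alpha)X_1,\ (1-\beta)Y_2\big).
$$

Every training task is unchanged. In each new neuron the block norms have ratio $k$, so the total cost of the three is

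$$
\|(p_1+p_2,\ q_1+q_2)\|<\|(p_1,q_1)\|+\|(p_2,q_2)\|. \qquad ∎
$$

*Proof of Proposition 3.6.* Let $k=\lfloor M/2\rfloor$, and let $P$ project onto the first $k$ coordinates. Define $a_m=(-\frac12)^{m-k}$ for $m>k$ and $a_m=0$ otherwise. The matrix $P'=P+u_ka^\top$ fixes $z_1,\dots,z_k$ and annihilates the other tasks.

With $\bar W_h=\sqrt M\,W_h/\|W_h\|$, put $U_1=\bar W_1P'$ and $U_2=\bar W_2(\mathrm{Id}-P')$. For small $\eta\ge0$, the three neurons

$$
W_1-\eta U_1,\qquad W_2-\eta U_2,\qquad\eta(U_1+U_2),
$$

each with readout one, fit all training tasks. Their cost $\rho(\eta)$ satisfies $\rho(0)=\rho^*$.

Let $\Gamma=\|\bar W_1P\|^2-\|\bar W_2P\|^2$. Since $\|a\|\le1$, (3) shows that the vectors $\bar W_hu_k$ and $\bar W_ha$ have norm at most two with probability tending to one. On this event, both $\|U_1+U_2\|^2$ and $\sum_h\langle\bar W_h,U_h\rangle$ equal $M+\Gamma+\mathcal O(1)$. Using $\sqrt M\,y\le(M+y^2)/2$, we obtain

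$$
\sqrt M\,\rho'(0)=\sqrt M\,\|U_1+U_2\|-\sum_h\langle\bar W_h,U_h\rangle\le-\Gamma/2+\mathcal O(1).
$$

Exchanging the two teacher neurons changes the sign of $\Gamma$. It therefore suffices to show that $|\Gamma|\to\infty$ in probability.

The variables $\|\bar W_hP\|^2/M$ are independent with law $\mathrm{Beta}(kI/2,(M-k)I/2)$, whose density is $\mathcal O(\sqrt{MI})$. Hence the density of $\Gamma$ is $\mathcal O(\sqrt{I/M})$, which tends to zero. ∎

### A.6 Proof of Theorem 4.1

In addition to (4), we use the following property, which holds almost surely:

$$
W_1y,\dots,W_Hy\ \text{ are linearly independent for every }y\ne0. \tag{11}
$$

Indeed, a failure means that $\sum_h\gamma_hW_hy=0$ for some unit vectors $\gamma$ and $y$. Each such pair imposes $I$ independent linear conditions on the teacher, and the pairs form a manifold of dimension $H+M-2<I$. The failing teachers therefore form a null set.

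Put $Q=(Z^\top Z)^{1/2}$ and $\tau=\operatorname{tr}Q$. Then $Q_{st}=\langle r_s,z_t\rangle$, $Q_{tt}\ge\kappa^{-2}$ and $\kappa^{-2}\le\tau\le\kappa^2$.

Let $\mathcal G$ be the graph that joins $s$ and $t$ when $|Q_{st}|\ge\kappa^{-3}$. This graph is connected. Indeed, every cut is crossed by a pair with

$$
\sum_iQ_{si}Q_{it}=\langle z_s,z_t\rangle\ge\kappa^{-1}.
$$

In each of the at most $\kappa$ summands, one factor crosses the cut and the other has size at most $\kappa$.

The next lemma shows that a single nearly optimal neuron almost determines the Gram matrix of the embeddings.

**Lemma A.4.** *There is an absolute constant $C_1$ with the following property. Suppose that $\|E\|^2=\|U\|^2=\tau$ and $\sum_t\lambda_tQ_{tt}\ge\tau-\beta$, where $\varepsilon\le\beta\le\kappa^{-C_1}$. Then $U$ matches all tasks with one label, and*

$$
E^\top E=SQS+\mathcal O^*(\sqrt\beta),\qquad S=\operatorname{diag}(\xi_1,\dots,\xi_n).
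$$

*Proof.* Divide $A$ and the $\lambda_t$ in (5) by $1+\varepsilon$, so that $\|A\|^2\le\tau$. Define a matrix $B$ with the same row blocks as $A$ and one column per task. For $t\in T$, column $t$ has $\xi_tr_t$ in block $h_t$. All other entries are zero.

The matrix $BB^\top$ is block diagonal, with blocks $\sum_{t\in T:\,h_t=h}r_tr_t^\top\preceq\mathrm{Id}$. Hence $\|B^\top A\|\le\|A\|\le\|E\|$. On the other hand,

$$
\langle B^\top A,E^\top\rangle=\sum_t\lambda_tQ_{tt}\ge\tau-\mathcal O^*(\beta).
$$

It follows that $\sum_t\lambda_tQ_{tt}=\tau+\mathcal O^*(\beta)$, and that

$$
\|B^\top A-E^\top\|^2=\mathcal O^*(\beta),\qquad\|(\mathrm{Id}-BB^\top)^{1/2}A\|^2=\|A\|^2-\|B^\top A\|^2=\mathcal O^*(\beta).
$$

Apply these two matrices to $e_t$ for $t\in T$. The first gives

$$
\langle e_s,e_t\rangle=\xi_s\xi_t\lambda_tQ_{st}+\mathcal O^*(\sqrt\beta)\qquad\text{if }s\in T\text{ and }h_s=h_t. \tag{12}
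$$

The image under the second has squared norm $\lambda_t^2\sum_sQ_{st}^2$, where the sum runs over all remaining $s$. Thus

$$
\lambda_tQ_{st}=\mathcal O^*(\sqrt\beta)\qquad\text{if }s\notin T\text{ or }h_s\ne h_t. \tag{13}
$$

Exchanging $s$ and $t$ in (12) and (13) shows that $(\lambda_s-\lambda_t)Q_{st}=\mathcal O^*(\sqrt\beta)$ for all pairs. Since $\mathcal G$ is connected, all $\lambda_t$ agree up to $\mathcal O^*(\sqrt\beta)$. Their average with weights $Q_{tt}/\tau$ is $1+\mathcal O^*(\beta)$, so $\lambda_t=1+\mathcal O^*(\sqrt\beta)$ for every $t$.

For large $C_1$, all tasks are therefore matched. By (13), no edge of $\mathcal G$ joins different labels, so there is only one label. Now (12) gives the stated Gram matrix. ∎

*Proof of Theorem 4.1.* Take a minimum-norm student. Rescale $E$, and the $U_j$ inversely, so that $\|E\|^2=\tau$. This does not affect the assertions of the theorem, and the student still minimizes $\rho\|E\|$.

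**Step 1: The embeddings are approximately correct up to signs.** Consider the competitor with embeddings $(ZZ^\top)^{-1/4}z_t$, weights $W_h(ZZ^\top)^{1/4}$ and readouts $\omega_h$, padded with zeros. It fits the training tasks, and its embeddings have total squared norm $\tau$. By (4) and minimality,

$$
\rho\le(1+\varepsilon)\sqrt\tau\sum_h\|\omega_h\|.
$$

Conversely, (1) gives

$$
\tau\sum_h\|\omega_h\|\le\sum_j\|v_j\|\sum_t\lambda_{jt}Q_{tt}.
$$

Some neuron therefore satisfies $\sum_t\lambda_{jt}Q_{tt}\ge\sqrt\tau\,\|U_j\|/(1+\varepsilon)$. After normalizing it, Lemma A.4 yields a diagonal sign matrix $S$ such that $E'=ES$ satisfies

$$
E'^\top E'=Q+\mathcal O^*(\sqrt\varepsilon). \tag{14}
$$

Changing the signs of embeddings does not change labels or scales. Identity (1) thus continues to hold with $E'$.

**Step 2: A certificate adapted to these embeddings.** Put $L=E'Z^+$. By (14),

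$$
L^\top L=(ZZ^\top)^{-1/2}+\mathcal O^*(\sqrt\varepsilon),
$$

so $L$ is injective. Define

$$
V_h=W_hL^+,\qquad b_{ht}=W_h(L^\top L)^{-1}\tilde z_t/\|V_h\| .
$$

Since $\sum_t\tilde z_te_t'^\top=L^\top$, the quantities of Lemma A.2 satisfy the exact identities

$$
F_h=V_h/\|V_h\|,\qquad\sum_ta_{ht}=\|V_h\|.
$$

We also have $(L^\top L)^{-1}\tilde z_t=r_t+\mathcal O^*(\sqrt\varepsilon)$ and $\|V_h\|^2=\tau+\mathcal O^*(\sqrt\varepsilon)$. Together with (4), these give

$$
a_{ht}=(1+\mathcal O^*(\sqrt\varepsilon))\,Q_{tt}/\sqrt\tau>0 .
$$

Suppose that $c(U)\ge\|U\|=\sqrt\tau$. Lemma A.4 applies to $E'$ with $\beta=\mathcal O^*(\sqrt\varepsilon)$. It shows that $U$ matches all tasks with one label. By (14), its sign matrix $S'$ satisfies

$$
S'QS'=Q+\mathcal O^*(\varepsilon^{1/4}).
$$

For large $C'$, the signs must agree along every edge of $\mathcal G$, so $U$ is pure. Lemma A.2 now gives

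$$
\rho\ge\rho_0:=\sum_h\|\omega_h\|\|V_h\|.
$$

**Step 3: The embeddings are exactly linear.** The student with neurons $(\omega_h,V_h)$ and embeddings $LZ$ fits the training tasks at cost $\rho_0$. Since $LZ=E'Z^+Z$ and $Z^+Z$ is an orthogonal projection, $\|LZ\|\le\|E'\|$, with equality only if $LZ=E'$. Minimality of $\rho\|E\|$ therefore forces both $\rho=\rho_0$ and $E'=LZ$.

By the equality case of Lemma A.2, each neuron has the form $U_j=\xi_j\lambda_jV_{h_j}$ with $\lambda_j>0$, and $v_j$ is a positive multiple of $\omega_{h_j}$. With the original embeddings, it matches task $t$ with sign $\xi_jS_{tt}$. By (11) and Lemma A.1, all these signs are positive.

Hence $S=\pm\mathrm{Id}$. After replacing $L$ by $-L$ if necessary, we have $E=LZ$ and $U_j=\lambda_jW_{h_j}L^+$. This proves the first assertion, and (1) gives

$$
g(x,e)=f_{L^+e}(x)\qquad\text{for all }x\text{ and }e.
$$

Finally, if $f_z=f_{z'}$, their odd parts give $\sum_h\omega_h\big(W_h(z-z')\big)^\top=0$. By (11), $z=z'$. This proves the second assertion. ∎
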